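\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear,round]{natbib}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bM}{\mathbf{M}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{assumption}{Assumption}
\newtheorem{sassumption}{Assumption}
\renewcommand{\thesassumption}{A\arabic{sassumption}}
\newtheorem{remark}{Remark}

\title{Exact Size and Optimal Aggregation for\\ Permuted Two-armed Bandit A/B Tests}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The permuted two-armed bandit test of Wang, Wen, Zhang, Yan and Shi evaluates a bandit statistic on $B$ random orderings of doubly robust pseudo outcomes and aggregates the resulting $p$-values. Its existing theory bounds the type-I error of one aggregation rule and proves consistency against fixed alternatives. We determine the exact limiting size and power of every symmetric monotone rule. After calibration, each such rule controls the type-I error with no restriction on $B$. Each also attains the semiparametric power envelope when $B\to\infty$ under a growth condition whose exponent is sharp. We identify the best and the worst rules, with sharp constants: the largest $p$-value loses power of order $B^{-2}$, and the smallest loses power of order $1/\log B$. In contrast, at every level up to $5\%$ and for all large $B$, the existing quantile rule uses less than half of its level and the existing Cauchy rule exceeds its level. The results cover both i.i.d.\ and dynamic experiments.
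\end{abstract}

\section{Introduction}
This paper studies how the evidence from repeated runs of a randomized A/B test should be combined. An online platform uses an A/B test to decide whether a new policy has a positive average treatment effect (ATE). Effects are often comparable to their standard errors, so a useful guarantee has to describe power against effects of order $n^{-1/2}$, where $n$ is the sample size.

Our motivating procedure is the permuted two-armed bandit test (P-TAB), which \citet{wang} developed for ride-sharing experiments. It passes doubly robust pseudo outcomes through a bandit strategy, repeats this for $B$ random orderings, and aggregates the $B$ $p$-values. Their main result, Theorem~1, states that the limiting type-I error is at most $\alpha$ and that the power tends to one at each fixed positive effect. Their Theorem~2 is the analogue for dynamic experiments.

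Three challenges remain. First, the proof treats quantile aggregation, whereas the algorithm suggests Cauchy aggregation. Second, an upper bound on the type-I error does not say how much of the level is wasted. Third, consistency says nothing about small effects, and so it cannot guide the choice of the rule or of $B$. All three concern the joint law of the $B$ statistics, which are computed from the same data.

\subsection{Related works}
The limiting law of a single bandit statistic is due to \citet{cfz} and \citet{cyz}. Besides \citet{wang}, the closest work is \citet{zhang}, who give a power formula for a single weighted statistic and then apply Cauchy aggregation over orderings. We are not aware of a size or power formula for the aggregated test. Our analysis draws on three further lines of work.
\begin{enumerate}
\item \emph{Aggregation of dependent $p$-values.} The rules of \citet{mmb} and \citet{vw} are valid under arbitrary dependence. The Cauchy rule of \citet{lx} rests on a tail approximation, and \citet{ota} exhibits its distortion at fixed levels in a different dependence model. \citet{gs} calibrate aggregated randomized tests by subsampling, and show that calibration can gain power over conservative rules. In our problem the null law is explicit.
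\item \emph{Sharp thresholds.} Symmetric monotone events have sharp thresholds \citep{fk}. For Gaussian shifts in dimension $B$, \citet{kms} obtain the width $O(1/\sqrt{\log B})$, note that the maximum attains this order, and ask which test is the worst. We use this idea in our model and answer the corresponding question there asymptotically. Our proof combines R\'enyi's representation with the Efron--Stein inequality, as \citet{bt} do for a single order statistic.
\item \emph{Efficient inference for the ATE.} The one-sided $z$-test based on double machine learning \citep{dml} attains the semiparametric local power envelope; see \citet{hahn} and \citet[Section~25.6]{vdv}. It is our benchmark. The question is whether, and how fast, P-TAB reaches it.
\end{enumerate}

\subsection{Contributions}
We strengthen the main theorem of \citet{wang} as follows.
\begin{itemize}
\item Theorem~\ref{thm:main} replaces the error bound and consistency by the exact limiting rejection probability at every effect size. It covers all symmetric monotone rules, lets $B$ grow with $n$, and shows that every calibrated rule becomes efficient. Its conditions on the nuisance functions are weaker.
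\item Theorem~\ref{thm:rates} finds the smallest and the largest power loss with $B$ orderings, including the leading constants. The best rule uses the \emph{largest} $p$-value and has a closed-form calibration.
\item Theorem~\ref{thm:old} evaluates the two existing rules. In particular, the type-I error guarantee of \citet{wang} does not extend to their Cauchy rule.
\item Theorem~\ref{thm:dyn} carries these conclusions over to experiments with carryover effects.
\end{itemize}

\subsection{Paper organization}
Sections~\ref{sec:iid} and~\ref{sec:dyn} treat i.i.d.\ and dynamic experiments. Section~\ref{sec:num} evaluates the formulas at a conventional level, and Section~\ref{sec:con} concludes. All proofs are in the Supplementary Materials.

\section{A/B testing in i.i.d.\ settings}\label{sec:iid}
We recall the problem and the procedure in Section~\ref{sec:hyp}, describe a limit model in Section~\ref{sec:oracle}, and use it to calibrate the test in Section~\ref{sec:prac}. Throughout, $\Phi$, $\phi$ and $z_\gamma$ denote the standard normal distribution function, density and $\gamma$-quantile. We fix $\alpha\in(0,1/2)$ and put $c=z_{1-\alpha}>0$.

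\subsection{Testing hypotheses}\label{sec:hyp}
We observe $n$ independent copies $O_i$ of $O=(X,A,Y)$, which consists of covariates, a binary treatment and an outcome. The law of $O$ may depend on $n$. With potential outcomes $Y^{(0)},Y^{(1)}$ and $\mu=\E(Y^{(1)}-Y^{(0)})$, we test
\[
\mathcal H_0:\mu\le0\qquad\text{against}\qquad\mathcal H_1:\mu>0 .
\]
Write $m(a,x)=\E(Y\mid A=a,X=x)$ and $b(a,x)=\PP(A=a\mid X=x)$. We impose the usual identification conditions.
\begin{assumption}[Consistency]\label{as:1} $Y=Y^{(A)}$.\end{assumption}
\begin{assumption}[Unconfoundedness] $A\perp(Y^{(0)},Y^{(1)})\mid X$.\end{assumption}
\begin{assumption}[Positivity]\label{as:3} The function $b$ is bounded below by a positive constant that does not depend on $n$.\end{assumption}

The doubly robust score is
\[
\psi(O;m,b)=\sum_{a=0}^1(-1)^{a+1}\Big[m(a,X)+\frac{\I(A=a)}{b(a,X)}\{Y-m(a,X)\}\Big].
\]
The pseudo outcomes are $\widehat\mu_i=\psi(O_i;\widehat m,\widehat b)$. The estimators come from external data or from cross-fitting with a fixed number of folds. Let $\widehat\sigma^2$ be the sample variance of the $\widehat\mu_i$, with divisor $n-1$, and define
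\[
R_i=\frac{\widehat\mu_i}{\sqrt n\,\widehat\sigma},\qquad Z_n=\sum_{i=1}^nR_i,\qquad d_i=R_i-\frac{Z_n}{n}.
\]
The one-sided $z$-test rejects when $Z_n>c$. We write $\kappa_n=\sqrt n\mu/\sigma$, where $\sigma^2$ is the variance of the limiting score in Assumption~\ref{as:nuis}.

P-TAB draws independent uniform permutations $\Pi_1,\dots,\Pi_B$, independently of the data. For each $j$ it starts from $T^{(j)}_1=\pm R_{\Pi_j(1)}$, with a random sign, and sets
\begin{equation}\label{eq:tab}
T_i^{(j)}=\begin{cases}T_{i-1}^{(j)}+R_{\Pi_j(i)},&T_{i-1}^{(j)}>0,\\ T_{i-1}^{(j)}-R_{\Pi_j(i)},&T_{i-1}^{(j)}\le0.\end{cases}
\end{equation}
Put $U_j=|T_n^{(j)}|$, $p_j=2\Phi(-U_j)$ and $\bU_n=(U_1,\dots,U_B)$.

A \emph{rule} is a nonempty Borel set $\cR\subset[0,\infty)^B$ that is invariant under permutations of the coordinates and is increasing: if $u\in\cR$ and $u'\ge u$ coordinatewise, then $u'\in\cR$. The test rejects when $\bU_n\in\cR$. Thus all orderings are treated alike, and lowering a $p$-value never undoes a rejection. The quantile, Cauchy, Fisher, Simes, Bonferroni and generalized mean methods are all rules.

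\subsection{Oracle test via Brownian bridges}\label{sec:oracle}
Up to an error of $\max_i|R_i|$, the statistic $U_j$ is the largest partial sum of the permuted rewards, read backwards. Given the data, these partial sums resemble a Brownian bridge from $0$ to $Z_n$. The maximum of a bridge from $0$ to $z$ has the law of $M(z,E)$, where $E$ is standard exponential and
\[
M(z,e)=\tfrac12\big(z+\sqrt{z^2+2e}\big).
\]
This representation is familiar from simulation \citep[Section~6.4]{glass}. Our oracle model is therefore
\begin{equation}\label{eq:model}
\bM=\big(M(Z,E_1),\dots,M(Z,E_B)\big),\qquad Z\sim N(\kappa,1),\quad E_j\sim\mathrm{Exp}(1),
\end{equation}
with $Z,E_1,\dots,E_B$ independent. Let $\beta(\kappa;\cR)=\PP(\bM\in\cR)$. We call $\cR$ \emph{calibrated} if $\beta(0;\cR)=\alpha$. This condition involves no unknown quantity.

\smallskip\noindent\textbf{Random critical value.} Define
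\[
\tau=\inf\big\{z\in\mathbb Q:\big(M(z,E_1),\dots,M(z,E_B)\big)\in\cR\big\}\in[-\infty,\infty).
\]
Since $M$ increases in $z$, the events $\{\bM\in\cR\}$ and $\{Z>\tau\}$ agree almost surely. Hence
\begin{equation}\label{eq:beta}
\beta(\kappa;\cR)=\E\,\Phi(\kappa-\tau).
\end{equation}
In the oracle model, every rule is a $z$-test with an independent random critical value.

\smallskip\noindent\textbf{Order statistic rules.} Let $u_{(1)}\ge\dots\ge u_{(B)}$ be the ordered coordinates of $u$. For $x,e>0$ we have $M(z,e)>x$ if and only if $e>2x(x-z)$. The rule $\{u_{(k)}>x\}$ therefore has
\begin{equation}\label{eq:tauk}
\tau=x-\frac{E_{(k)}}{2x}.
\end{equation}
Its size decreases continuously and strictly from $1$ to $0$ in $x$, so exactly one $x$ calibrates it. We denote the calibrated rule by $\cR_{k,B}$. The rule $\cR_{1,B}$ uses the smallest $p$-value and $\cR_{B,B}$ uses the largest. Since $BE_{(B)}\sim\mathrm{Exp}(1)$, completing a square gives
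\begin{equation}\label{eq:closed}
\PP\Big(\min_jM(Z,E_j)>x\Big)=\Phi(\kappa-x)+e^{2B(B-1)x^2+2Bx\kappa}\,\Phi\{-(2B-1)x-\kappa\}.
\end{equation}
For $B=1$ this is the known tail of the bandit distribution.

\subsection{Practical test via calibrated aggregation}\label{sec:prac}
To calibrate a combination statistic, one takes its critical value from \eqref{eq:model} with $\kappa=0$. For the largest $p$-value, \eqref{eq:closed} yields Algorithm~\ref{alg}. The following theorem justifies this calibration for every rule.

\begin{algorithm}[t]
\caption{P-TAB with the calibrated largest $p$-value}\label{alg}
\KwData{$O_1,\dots,O_n$ and the number of orderings $B$}
\KwResult{$p$-value}
Compute the pseudo outcomes and the rewards $R_1,\dots,R_n$\;
Run \eqref{eq:tab} on $B$ random orderings and set $u=\min_jU_j$\;
Return $\widehat p=\Phi(-u)+e^{2B(B-1)u^2}\Phi\{-(2B-1)u\}$.
\end{algorithm}

\begin{theorem}\label{thm:main}
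Suppose Assumptions~\ref{as:1}--\ref{as:3} and Assumption~\ref{as:nuis} of the Supplementary Materials hold. Let $B_n\ge1$ be any sequence of integers, and let $\cR_n\subset[0,\infty)^{B_n}$ be any rules with $\beta(0;\cR_n)\to\alpha$.
\begin{enumerate}
\item[(i)] \textbf{Type-I error control for every $B_n$}: We have $\PP(\bU_n\in\cR_n)\le\beta(\kappa_n;\cR_n)+o(1)$. In particular, under the null hypothesis, $\limsup_n\PP(\bU_n\in\cR_n)\le\alpha$.
\item[(ii)] \textbf{Exact size and power}: If
\begin{equation}\label{eq:growth}
(\log B_n)^{3/2}\sum_{i=1}^nd_i^4=o_p(1),
\end{equation}
then
\[
\PP(\bU_n\in\cR_n)=\beta(\kappa_n;\cR_n)+o(1).
\]
This probability tends to $\alpha$ if $\kappa_n\to0$. It tends to one if and only if $\kappa_n\to\infty$.
\item[(iii)] \textbf{Efficiency of every rule}: If \eqref{eq:growth} holds and $B_n\to\infty$, then the test and the one-sided $z$-test make the same decision with probability tending to one, and
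\[
\PP(\bU_n\in\cR_n)=\Phi(\kappa_n-z_{1-\alpha})+o(1).
\]
\end{enumerate}
For Algorithm~\ref{alg}, parts (ii) and (iii) hold without \eqref{eq:growth}.
\end{theorem}

When $\widehat m$ is consistent, $\sigma^2$ is the semiparametric variance bound and the power in (iii) is the local power envelope. Since the sequences are arbitrary, the errors in the theorem are uniform over calibrated rules.

\begin{remark}\label{rem:sharp}
Condition \eqref{eq:growth} always holds for bounded $B_n$. If $n^{-1}\sum_i\widehat\mu_i^4=O_p(1)$, it holds whenever $\log B_n=o(n^{2/3})$. This range cannot be enlarged. Section~\ref{sec:sharp} gives an experiment with bounded outcomes in which (ii) and (iii) fail for $\cR_{1,B_n}$ as soon as $\liminf_n n^{-2/3}\log B_n>0$.
\end{remark}

All calibrated rules have the same limit, but they approach it at very different speeds. For the lower bound we allow any Borel test $\chi:[0,\infty)^B\to[0,1]$, which need not be symmetric or monotone. Put $\beta(\kappa;\chi)=\E\chi(\bM)$, and define the power loss
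\[
\cL_\kappa(\chi)=\Phi(\kappa-c)-\beta(\kappa;\chi).
\]
We identify a rule with its indicator. By Theorem~\ref{thm:main}(ii), $\cL_\kappa(\cR)$ is the limiting loss of a calibrated rule on the actual data when $B$ is fixed and $\kappa_n\to\kappa$.

\begin{theorem}\label{thm:rates}
Fix $\kappa>0$.
\begin{enumerate}
\item[(i)] \textbf{Best aggregation}: Every test with $\beta(0;\chi)\le\alpha$ has $\cL_\kappa(\chi)>0$, and
\[
\lim_{B\to\infty}B^2\inf_{\chi:\,\beta(0;\chi)\le\alpha}\cL_\kappa(\chi)=\lim_{B\to\infty}B^2\cL_\kappa(\cR_{B,B})=\frac{\kappa\,\phi(c-\kappa)}{8c^2}.
\]
\item[(ii)] \textbf{Worst aggregation}:
\[
\lim_{B\to\infty}(\log B)\sup_{\cR\ \mathrm{calibrated}}\cL_\kappa(\cR)=\lim_{B\to\infty}(\log B)\,\cL_\kappa(\cR_{1,B})=\frac{\pi^2\kappa\,\phi(c-\kappa)}{24}.
\]
\item[(iii)] \textbf{Quantile aggregation}: For $\gamma\in(0,1)$,
\[
\lim_{B\to\infty}B\,\cL_\kappa(\cR_{\lceil\gamma B\rceil,B})=\frac{(1-\gamma)\,\kappa\,\phi(c-\kappa)}{2\gamma\{c+\sqrt{c^2+2\log(1/\gamma)}\}^2}.
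\]
\end{enumerate}
\end{theorem}

The largest $p$-value is best because the noise due to the ordering has one sign. Every $U_j$ is at least $Z_n$, so the smallest $U_j$ is the closest to it. Part (i) also shows that, for fixed $B$, a calibrated P-TAB has strictly less local power than the one-sided $z$-test at the same level.

Finally, consider the two $p$-values of \citet{wang}, with their original calibrations. The quantile $p$-value $Q(\gamma)$ is the $\lceil\gamma B\rceil$th smallest of the $p_j/\gamma$, truncated at one. The Cauchy $p$-value $\widehat p_C$ solves $\cot(\pi\widehat p_C)=B^{-1}\sum_j\cot(\pi p_j)$, with $\cot\pi=-\infty$.

\begin{theorem}\label{thm:old}
Suppose Assumptions~\ref{as:1}--\ref{as:3} and~\ref{as:nuis} hold, $\mu=0$ and $0<\alpha\le0.05$.
\begin{enumerate}
\item[(i)] \textbf{The quantile rule is conservative}: For $\gamma\in(0,1)$ and $x_\gamma=z_{1-\alpha\gamma/2}$,
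\[
\lim_{B\to\infty}\lim_{n\to\infty}\PP\{Q(\gamma)<\alpha\}=\Phi\Big(-x_\gamma+\frac{\log(1/\gamma)}{2x_\gamma}\Big)<\frac\alpha2 .
\]
\item[(ii)] \textbf{The Cauchy rule exceeds its level}:
\[
\liminf_{B\to\infty}\lim_{n\to\infty}\PP(\widehat p_C<\alpha)>\alpha .
\]
\end{enumerate}
\end{theorem}
Part (ii) determines the sign of the error; we do not claim that the excess is large. By Theorem~\ref{thm:main}, calibration removes both defects.

\section{A/B testing in dynamic settings}\label{sec:dyn}
Now let $O=\{(X_t,A_t,Y_t):1\le t\le T\}$ be the trajectory of one day. We observe $n$ i.i.d.\ days, and $T$ is fixed. Let $\E^a$ denote expectation when action $a$ is used throughout the day. The ATE is $\mu=T^{-1}\sum_t(\E^1Y_t-\E^0Y_t)$.

\begin{assumption}[Markov assumption]\label{as:markov}
Given $\{(X_s,A_s):s\le t\}$, the law of $X_{t+1}$ and the mean of $Y_t$ depend only on $(t,X_t,A_t)$. These, and the law of $X_1$, are the same in the experiment and under the two constant policies.
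\end{assumption}

Let $V_t^a(x)=\E^a(\sum_{s\ge t}Y_s\mid X_t=x)$, with $V_{T+1}^a=0$. Let $\omega_t^a$ be the density of the law of $(X_t,A_t)$ under policy $a$ with respect to its law in the experiment. The double reinforcement learning score \citep{ku} is $\psi=(\psi^1-\psi^0)/T$, where
\[
\psi^a=V_1^a(X_1)+\sum_{t=1}^T\omega_t^a(X_t,A_t)\{Y_t+V_{t+1}^a(X_{t+1})-V_t^a(X_t)\}.
\]
As in \citet{wang}, the pseudo outcomes are obtained by inserting external or cross-fitted estimators. Put $\sigma^2=\Var(\psi)$, and define all other quantities as before.

\begin{theorem}\label{thm:dyn}
Under Assumption~\ref{as:markov} and Assumption~\ref{as:drl} of the Supplementary Materials, all conclusions of Theorems~\ref{thm:main} and~\ref{thm:old} hold for the dynamic test. In particular, the limiting power losses of calibrated rules are those of Theorem~\ref{thm:rates}.
\end{theorem}

\section{Numerical illustration}\label{sec:num}
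Table~\ref{tab} evaluates \eqref{eq:beta}--\eqref{eq:closed} at the effect size for which the $z$-test has power $0.8$. The entries are rounded values of limiting formulas, and are not simulation results. With five orderings, Algorithm~\ref{alg} is already close to the envelope. The original median rule stays about $14$ percentage points below it as $B\to\infty$.

\begin{table}[ht]
\centering
\caption{Limiting size and power for $\alpha=0.05$ and $\kappa=z_{0.95}+z_{0.8}$.}\label{tab}
\begin{tabular}{lcc}
\toprule
Test&Size&Power\\
\midrule
Original quantile rule, $\gamma=1/2$, $B\to\infty$&0.018&0.655\\
Single ordering, $B=1$&0.050&0.775\\
Algorithm~\ref{alg}, $B=2$&0.050&0.793\\
Algorithm~\ref{alg}, $B=5$&0.050&0.799\\
One-sided $z$-test; any calibrated rule as $B\to\infty$&0.050&0.800\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:con}
In large samples, a permuted two-armed bandit test is a one-sided $z$-test with a random critical value. Symmetry and monotonicity force this critical value to concentrate as the number of orderings grows. This gives the exact size and power of every such rule, and efficiency after calibration. The variance of the critical value determines the power loss to leading order. The loss is asymptotically smallest for the largest $p$-value and largest for the smallest $p$-value. Our guarantees are asymptotic in $n$, and the effect of skewness in small samples remains to be studied.

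\begin{thebibliography}{99}\small
\bibitem[Berend and Kontorovich(2013)]{bk} Berend, D. and Kontorovich, A. (2013). On the concentration of the missing mass. \emph{Electron. Commun. Probab.} \textbf{18}. Numbering as in arXiv:1210.3248.
\bibitem[Billingsley(1968)]{bill} Billingsley, P. (1968). \emph{Convergence of Probability Measures}. Wiley.
\bibitem[Boucheron and Thomas(2012)]{bt} Boucheron, S. and Thomas, M. (2012). Concentration inequalities for order statistics. \emph{Electron. Commun. Probab.} \textbf{17}.
\bibitem[Chen et~al.(2022)]{cfz} Chen, Z., Feng, S. and Zhang, G. (2022). Strategy-driven limit theorems associated bandit problems. arXiv:2204.04442.
\bibitem[Chen et~al.(2023)]{cyz} Chen, Z., Yan, X. and Zhang, G. (2023). Strategic two-sample test via the two-armed bandit process. \emph{J. R. Stat. Soc. B} \textbf{85}.
\bibitem[Chernozhukov et~al.(2018)]{dml} Chernozhukov, V., Chetverikov, D., Demirer, M., Duflo, E., Hansen, C., Newey, W. and Robins, J. (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom. J.} \textbf{21}, C1--C68.
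\bibitem[Friedgut and Kalai(1996)]{fk} Friedgut, E. and Kalai, G. (1996). Every monotone graph property has a sharp threshold. \emph{Proc. Amer. Math. Soc.} \textbf{124}, 2993--3002.
\bibitem[Glasserman(2004)]{glass} Glasserman, P. (2004). \emph{Monte Carlo Methods in Financial Engineering}. Springer.
\bibitem[Guo and Shah(2023)]{gs} Guo, F. R. and Shah, R. D. (2023). Rank-transformed subsampling: inference for multiple data splitting and exchangeable $p$-values. arXiv:2301.02739.
\bibitem[Hahn(1998)]{hahn} Hahn, J. (1998). On the role of the propensity score in efficient semiparametric estimation of average treatment effects. \emph{Econometrica} \textbf{66}, 315--331.
\bibitem[Kallus and Uehara(2020)]{ku} Kallus, N. and Uehara, M. (2020). Double reinforcement learning for efficient off-policy evaluation in Markov decision processes. \emph{J. Mach. Learn. Res.} \textbf{21}.
\bibitem[Keller et~al.(2012)]{kms} Keller, N., Mossel, E. and Sen, A. (2012). Geometric influences. \emph{Ann. Probab.} \textbf{40}, 1135--1166.
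\bibitem[Lindley(1952)]{lind} Lindley, D. V. (1952). The theory of queues with a single server. \emph{Proc. Cambridge Philos. Soc.} \textbf{48}, 277--289.
\bibitem[Liu and Xie(2020)]{lx} Liu, Y. and Xie, J. (2020). Cauchy combination test: a powerful test with analytic $p$-value calculation under arbitrary dependency structures. \emph{J. Amer. Statist. Assoc.} \textbf{115}, 393--402.
\bibitem[Meinshausen et~al.(2009)]{mmb} Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). $p$-values for high-dimensional regression. \emph{J. Amer. Statist. Assoc.} \textbf{104}, 1671--1681.
\bibitem[Ota(2026)]{ota} Ota, H. (2026). Fixed-level calibration of the Cauchy combination test. arXiv:2603.22668.
\bibitem[R\'enyi(1953)]{renyi} R\'enyi, A. (1953). On the theory of order statistics. \emph{Acta Math. Acad. Sci. Hungar.} \textbf{4}, 191--231.
\bibitem[Sampford(1953)]{samp} Sampford, M. R. (1953). Some inequalities on Mill's ratio and related functions. \emph{Ann. Math. Statist.} \textbf{24}, 130--132.
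\bibitem[van der Vaart(1998)]{vdv} van der Vaart, A. W. (1998). \emph{Asymptotic Statistics}. Cambridge University Press.
\bibitem[Vovk and Wang(2020)]{vw} Vovk, V. and Wang, R. (2020). Combining $p$-values via averaging. \emph{Biometrika} \textbf{107}, 791--808.
\bibitem[Wang et~al.(2025)]{wang} Wang, J., Wen, Q., Zhang, Y., Yan, X. and Shi, C. (2025). A two-armed bandit framework for A/B testing. arXiv:2507.18118.
\bibitem[Zhang et~al.(2025)]{zhang} Zhang, Y., Zhao, S., Wan, B., Wang, J. and Yan, X. (2025). Strategic A/B testing via maximum probability-driven two-armed bandit. arXiv:2506.22536.
\end{thebibliography}

\newpage
\begin{center}{\Large Supplementary Materials}\end{center}
\appendix
\renewcommand{\thesection}{A\arabic{section}}

\section{Theoretical proof}
\subsection{Preliminary}
Besides the Doob, Burkholder, Efron--Stein and Berry--Esseen inequalities, we use the following known facts. Here $\mathbb B$ is a standard Brownian bridge.
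\begin{enumerate}
\item[(F1)] Let a deterministic array satisfy $\sum_id_i=0$, $\sum_id_i^2\to1$ and $\max_i|d_i|\to0$, and let $\Pi$ be a uniform permutation. Then $t\mapsto\sum_{i\le nt}d_{\Pi(i)}$ converges weakly to $\mathbb B$ \citep[Theorem~24.1]{bill}.
\item[(F2)] Both $\sup_{t\le1}\{\mathbb B(t)+zt\}$ and $M(z,E)$ have the survival function $\bar F_z$, where $\bar F_z(x)=e^{-2x(x-z)}$ for $x\ge\max(z,0)$ and $\bar F_z(x)=1$ otherwise \citep[Section~6.4]{glass}.
\item[(F3)] If $\iota$ is Bernoulli with mean $1/2-s$, where $0\le s<1/2$, then for all real $\lambda$,
\[
\log\E e^{\lambda(\iota-\E\iota)}\le\frac{\lambda^2}{8}\,\frac{2s}{\operatorname{artanh}(2s)}\le\frac{\lambda^2}{8(1+s^2)} .
\]
The ratio is read as $1$ at $s=0$. The first bound is the Kearns--Saul inequality \citep[Theorem~4]{bk}. The second follows from the series of $\operatorname{artanh}$.
\item[(F4)] Jointly in $k$, $E_{(k)}=\sum_{i=k}^B\xi_i/i$ with independent standard exponential $\xi_i$ \citep{renyi}.
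\item[(F5)] The normal hazard $h(z)=\phi(z)/\Phi(-z)$ is increasing and convex \citep{samp}. It satisfies the standard bound $h(z)<z+1/z$ for $z>0$.
\end{enumerate}

For a vector $d\in\mathbb R^n$ and a uniform permutation $\Pi$, define
\[
W(z)=\max_{0\le k\le n}\sum_{i\le k}(d_{\Pi(i)}+z/n).
\]
This function is nondecreasing in $z$. Let $W_j$ be its version for the observed $d_i$ and the reversal of $\Pi_j$. Put $\Delta_n=\max_i|R_i|$, so that $\max_i|d_i|\le2\Delta_n$.

\begin{lemma}\label{lem:lindley}
For every $j$, $Z_n\le W_j(Z_n)\le U_j\le W_j(Z_n)+\Delta_n$.
\end{lemma}
\begin{proof}
Drop the index $j$ and put $T_0=0$. By \eqref{eq:tab}, $|T_i|=\big||T_{i-1}|+R_{\Pi(i)}\big|$. We compare this with the recursion of \citet{lind}, $w_0=0$ and $w_i=(w_{i-1}+R_{\Pi(i)})^+$. Its solution satisfies $w_n=\max_{0\le k\le n}\sum_{i>k}R_{\Pi(i)}=W_j(Z_n)\ge Z_n$.

Induction gives $w_i\le|T_i|\le w_i+\Delta_n$. The lower bound follows from $|x|\ge x^+$. For the upper bound, if $|T_{i-1}|+R_{\Pi(i)}\ge0$, then $|T_i|\le w_{i-1}+\Delta_n+R_{\Pi(i)}\le w_i+\Delta_n$. Otherwise $|T_i|\le\Delta_n$.
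\end{proof}

Weak convergence is not enough when $B$ grows, because a rule may depend on very rare orderings. The next lemma controls the whole tail. Let $\mathcal D_\eta$ be the set of vectors $d$, of any length $n\ge2$, with $\sum_id_i=0$, $\sum_id_i^2=1-1/n$ and $\max_i|d_i|\le\eta$.

\begin{lemma}\label{lem:sandwich}
Let $0<z_-<z<z_+$. There is $\eta>0$ such that, for every $d\in\mathcal D_\eta$,
\begin{enumerate}
\item[(a)] $\PP\{W(z)+\eta>x\}\le\bar F_{z_+}(x)$ for all $x$;
\item[(b)] $\PP\{W(z)>x\}\ge\bar F_{z_-}(x)$ for all $x$ with $x^3\sum_id_i^4\le\eta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $o(1)$ refers to $\eta\to0$ and is uniform over $\mathcal D_\eta$. Note that $n\ge1/(2\eta^2)$. Constants $C$ depend only on $z_-,z,z_+$.

\emph{Bounded $x$.} Fix $x_0>z_+$. By (F1), (F2) and the continuity of $\bar F_z$, both probabilities equal $\bar F_z(x)+o(1)$, uniformly in $x$. Claim (a) is trivial for $x\le z_+$, and $\bar F_{z_+}-\bar F_z$ has a positive minimum on $[z_+,x_0]$. Claim (b) is trivial for $x<z$, because $W(z)\ge z$, and $\bar F_z-\bar F_{z_-}$ has a positive minimum on $[z,x_0]$. Both claims therefore hold for $x\le x_0$ when $\eta$ is small. It remains to prove them for $x\ge x_0$, with some $x_0$ that does not depend on $\eta$.

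Put $y_i=d_i+z/n$ and $v=\sum_iy_i^2=1+(z^2-1)/n$. We generate $\Pi$ by sorting independent uniform variables $\upsilon_i$ on $[0,1]$. Then
\[
W(z)=\sup_{0\le t\le1}\{G(t)+zt\},\qquad G(t)=\sum_iy_i\{\I(\upsilon_i\le t)-t\}.
\]

\emph{Large $x$ in (a).} Let $r=x-z/2\ge\max(2,z)$. If $W(z)>x$, then $G(t)>r-z|t-1/2|$ for some $t$. Time reversal turns $G$ into a process of the same form with weights $-y_i$. It therefore suffices to treat $t\le1/2$ by a bound that depends on the weights only through $v$, and to double it.

Divide $[0,1/2]$ into $J=\lceil r^2\rceil$ equal intervals. Consider one of them, with right endpoint $t_1=1/2-s$. If $G(t)>r-z|t-1/2|$ at some $t$ in this interval, then
\[
(1-t_1)\frac{G(t)}{1-t}>\varrho:=\Big(1-\frac1J\Big)\Big(r-zs-\frac z{2J}\Big).
\]
Here $\varrho>0$ and $\varrho\ge r-zs-2/r$. The process $G(t)/(1-t)$ is a martingale, since each $\I(\upsilon_i>t)/(1-t)$ is one. By Doob's inequality and (F3), the event has probability at most
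\[
\inf_{\lambda>0}e^{-\lambda\varrho}\,\E e^{\lambda G(t_1)}\le\exp\{-2(1+s^2)\varrho^2/v\}.
\]
Since $\varrho^2\ge2r\varrho-r^2\ge r^2-2rzs-4$ and $s\le1/2$,
\[
(1+s^2)\varrho^2\ge r^2+r^2s^2-\tfrac54(2rzs+4)\ge r^2-2z^2-5 .
\]
Summing over the intervals gives $\PP\{W(z)>x\}\le Cr^2e^{-2r^2/v}$.

Next, $W(z)\le\sum_iy_i^+\le(z+\sqrt{nv})/2$, so the probability vanishes unless $r^2\le nv/4$. In that case $|r^2/v-r^2|\le|z^2-1|/4$. As $r^2\ge x(x-z)$, we obtain
\[
\PP\{W(z)>x\}\le Cx^2e^{-2x(x-z)} .
\]
Apply this at $x-\eta$, with $4\eta\le z_+-z$. It gives
\[
\PP\{W(z)+\eta>x\}\le Cx^2e^{-(z_+-z)x}\,\bar F_{z_+}(x),
\]
which proves (a) for all $x$ above a constant.

\emph{Large $x$ in (b).} Let $x\ge\max(1,z)$ and $x^3\sum_id_i^4\le\eta$. Put
\[
w=2x-z,\qquad\delta=(z-z_-)/6,\qquad\lambda=(w+\delta)/v,\qquad q_4=\sum_iy_i^4 .
\]
Since $\sum_id_i^4\ge1/(4n)$, we have $q_4\le C\sum_id_i^4$. Hence $\lambda^3q_4$, $\lambda^2q_4$ and $x^2/n$ are all $o(1)$, uniformly in these $x$.

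The variable $S=2G(1/2)$ is a Rademacher sum with weights $y_i$, and $S>w$ implies $W(z)>x$. Tilt its law by $e^{\lambda S}$. The summands remain independent and uniformly $o(1)$. The mean and the variance of $S$ become
\[
\sum_iy_i\tanh(\lambda y_i)=w+\delta+o(1),\qquad\sum_iy_i^2\{1-\tanh^2(\lambda y_i)\}=1+o(1).
\]
By the Berry--Esseen inequality, the event $\{w<S\le w+2\delta\}$ has tilted probability $2\Phi(\delta)-1+o(1)$. We undo the tilt and use $\log\cosh t\ge t^2/2-t^4/12$. For small $\eta$ this yields
\begin{align*}
\log\PP(S>w)&\ge\frac{\lambda^2v}2-\frac{\lambda^4q_4}{12}-\lambda(w+2\delta)-C
=-\frac{(w+\delta)^2}{2v}-\lambda\{\delta+o(1)\}-C\\
&\ge-\frac{w^2}2-3\delta w-C\ \ge\ \log\bar F_{z_-}(x)+(z-z_-)x-C .
\end{align*}
This proves (b) for all $x$ above a constant.
\end{proof}

The last lemma shows that the critical value of every rule concentrates.

\begin{lemma}\label{lem:conc}
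Consider any sequence of rules with $B\to\infty$ and $\beta(0;\cR)\to\alpha$, and let $f=\max(\tau,c/2)$. Then $\tau\to c$ in probability, and
\[
\Var(f)\le\frac{\pi^2+o(1)}{12\log B},\qquad\|f-\E f\|_4^2=O\Big(\frac1{\log B}\Big),\qquad\PP(f\ne\tau)=O\Big(\frac1{\log^2B}\Big).
\]
\end{lemma}
\begin{proof}
Let $z\ge c/2$ and $u=M(z,e)$. Then $e=2u(u-z)$ and $2u\ge\max(c,\sqrt{2e})$. Moreover, $M(z+t,e')\ge u$ whenever $e'\ge e-2ut$. Apply this in each coordinate, for every $z>f(\mathbf e)$. Since the rule is increasing,
\begin{equation}\label{eq:lip}
f(\mathbf e')\le f(\mathbf e)+\max_j\frac{(e_j-e_j')^+}{\max(c,\sqrt{2e_j})}.
\end{equation}
In particular, $f$ has finite moments of all orders.

By symmetry, $f$ is a function of the order statistics, and hence of the $\xi_i$ in (F4). Let $f^{(i)}$ be its value when $\xi_i$ is replaced by an independent copy $\xi_i'$. This replacement moves $E_{(1)},\dots,E_{(i)}$ by $(\xi_i'-\xi_i)/i$ and leaves the others unchanged. Both before and after it, the moved values are at least $E_{(i+1)}$, where $E_{(B+1)}=0$. By \eqref{eq:lip},
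\[
|f-f^{(i)}|\le\frac{|\xi_i-\xi_i'|}{iD_i},\qquad D_i=\max\big(c,\sqrt{2E_{(i+1)}}\big),
\]
and $D_i$ is independent of $(\xi_i,\xi_i')$.

Put $\Sigma=\sum_ii^{-2}(\E D_i^{-4})^{1/2}$. Since $\E(\xi_i-\xi_i')^2=2$, the Efron--Stein inequality gives
\[
\Var(f)\le\tfrac12\sum_i\E(f-f^{(i)})^2\le\Sigma .
\]
The martingale differences of $f-\E f$ are $\E(f-f^{(i)}\mid\xi_1,\dots,\xi_i)$. The Burkholder and Minkowski inequalities therefore give $\|f-\E f\|_4^2\le C\sum_i\|f-f^{(i)}\|_4^2\le C'\Sigma$.

Let $I=\lceil\log^2B\rceil$. The terms of $\Sigma$ with $i>I$ sum to at most $1/(c^2I)$. The variable $E_{(I+1)}$ has mean $\{1+o(1)\}\log B$ and variance at most $1/I$. By Chebyshev's inequality, $\PP\{E_{(I+1)}<(1-\epsilon)\log B\}=O(\log^{-4}B)$ for each fixed $\epsilon>0$. Hence, for all $i\le I$,
\[
\E D_i^{-4}\le\E D_I^{-4}\le\{1+o(1)\}(2\log B)^{-2}.
\]
It follows that $\Sigma\le\{\pi^2/6+o(1)\}/(2\log B)$, which proves the two moment bounds.

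By \eqref{eq:beta}, $\alpha+o(1)=\E\Phi(-\tau)\ge\E\Phi(-f)=\Phi(-\E f)+o(1)$, so $\liminf\E f\ge c$. The fourth moment bound now gives $\PP(f\ne\tau)\le\PP(f=c/2)=O(\log^{-2}B)$. Consequently $\Phi(-\E f)\to\alpha$. Thus $\E f\to c$, and $\tau\to c$ in probability.
\end{proof}

\subsection{Assumptions}
Norms of estimation errors are $L^2$ norms over a fresh observation, with the training data held fixed. For functions of $(a,x)$ in the i.i.d.\ setting, $\|g\|^2=\sum_a\E g(a,X)^2$. Under cross-fitting, the conditions apply to each fold. Bounds and uniform integrability are uniform in $n$.

\begin{sassumption}[Nuisance functions]\label{as:nuis}
The estimator $\widehat b$ takes values in $[\epsilon_0,1]$ for some $\epsilon_0>0$. There is a nonrandom function $m^*$ such that
\[
\|\widehat b-b\|+\|\widehat m-m^*\|=o_p(1),\qquad\|\widehat b-b\|\,\|\widehat m-m\|=o_p(n^{-1/2}).
\]
The variables $Y^2$, $m^*(0,X)^2$ and $m^*(1,X)^2$ are uniformly integrable. The variance $\sigma^2=\Var\psi(O;m^*,b)$ is bounded away from zero.
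\end{sassumption}
For a fixed law with $0<\sigma<\infty$, this follows from Assumption~A2 of \citet{wang} with $m^*=m$. It does not require bounded regression functions or polynomial rates. When $b$ is known, it also allows a misspecified outcome model.

\begin{sassumption}[Nuisance functions in dynamic settings]\label{as:drl}
The densities $\omega_t^a$ exist. The quantities $Y_t$, $\omega_t^a$ and $\widehat\omega_t^a$ are bounded, $\widehat\omega_t^a(x,a')=0$ for $a'\ne a$, and $\widehat V_{T+1}^a=0$. The errors $\max_{t,a}\|\widehat\omega_t^a-\omega_t^a\|$ and $\max_{t,a}\|\widehat V_t^a-V_t^a\|$ are $o_p(1)$, and their product is $o_p(n^{-1/2})$. The variance $\sigma^2$ is bounded away from zero.
\end{sassumption}

\subsection{Proof of Theorem \ref{thm:main}}
By passing to subsequences, we may assume that $\kappa_n\to\kappa\in[-\infty,\infty]$, and that $B_n$ is either constant or tends to infinity. The proof has three steps.

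\medskip\noindent\emph{Step I: the pseudo outcomes.} We show that
\begin{equation}\label{eq:H}
\Delta_n=o_p(1),\qquad Z_n\Rightarrow N(\kappa,1).
\end{equation}
For infinite $\kappa$, the second statement means divergence to $\kappa$ in probability. The argument is the usual one for double machine learning \citep{dml}.

Write $\psi=\psi(\cdot;m^*,b)$ and $\widehat\psi=\psi(\cdot;\widehat m,\widehat b)$. Then $\E\psi=\mu$, and $\psi^2$ is uniformly integrable. Omitting the arguments $(a,X)$,
\[
\widehat\psi-\psi=\sum_a(-1)^{a+1}\Big[(\widehat m-m^*)\Big\{1-\frac{\I(A=a)}{\widehat b}\Big\}+\I(A=a)(Y-m^*)\Big(\frac1{\widehat b}-\frac1b\Big)\Big].
\]
The first term has norm $o_p(1)$. So does the second, because $(Y-m^*)^2$ is uniformly integrable and $1/\widehat b-1/b$ is bounded with norm $o_p(1)$. With $P$ the law of $O$, we also have $\int\widehat\psi\,dP-\mu=\sum_a(-1)^{a+1}\int(\widehat m-m)(1-b/\widehat b)\,dP$. Thus
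\begin{equation}\label{eq:score}
\|\widehat\psi-\psi\|=o_p(1),\qquad\int(\widehat\psi-\psi)\,dP=o_p(n^{-1/2}).
\end{equation}
Apply the Chebyshev and Markov inequalities within each fold, conditionally on its training data. They give
\[
\sum_i\{\widehat\mu_i-\psi(O_i)\}=o_p(\sqrt n),\qquad\sum_i\{\widehat\mu_i-\psi(O_i)\}^2=o_p(n).
\]
Uniform integrability gives Lindeberg's condition, the weak law for $\psi^2$, and $\max_i|\psi(O_i)|=o_p(\sqrt n)$. Therefore $\widehat\sigma/\sigma\to1$ in probability, $\Delta_n=o_p(1)$, and $Z_n=(\sigma/\widehat\sigma)(\kappa_n+N_n)$ with $N_n\Rightarrow N(0,1)$. This proves \eqref{eq:H}. The remaining steps use no other property of the data.

\medskip\noindent\emph{Step II: constant $B$.} First let $\kappa$ be finite. Given the data, the $B$ permuted partial sum processes of $d$ are independent. By (F1) and \eqref{eq:H}, their conditional laws converge in probability to the law of $\mathbb B$. Jointly with $Z_n$, they therefore converge to $B$ independent bridges that are independent of $Z\sim N(\kappa,1)$. Lemma~\ref{lem:lindley}, the continuous mapping theorem and (F2) give $\bU_n\Rightarrow\bM$.

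Couple the vectors so that $\bU_n\to\bM$ almost surely. For each $\epsilon>0$, uniformly over rules,
\[
\PP(\bM-\epsilon\mathbf 1\in\cR)-o(1)\le\PP(\bU_n\in\cR)\le\PP(\bM+\epsilon\mathbf 1\in\cR)+o(1).
\]
The vector $\bM$ has a density, so its translates converge to it in total variation as $\epsilon\to0$. By \eqref{eq:beta}, $\beta(\cdot;\cR)$ is $1$-Lipschitz. Hence
\begin{equation}\label{eq:fixedB}
\sup_{\cR}|\PP(\bU_n\in\cR)-\beta(\kappa_n;\cR)|\to0 .
\end{equation}

Now let $\kappa$ be infinite. Under the null oracle model, the probabilities of $[0,x]^B$ and $[x',\infty)^B$ tend to one as $x\to\infty$ and $x'\downarrow0$. The sizes of the rules tend to $\alpha\in(0,1)$. So there are $x,x'>0$ such that, for large $n$, $\cR_n$ meets $[0,x]^B$ and does not contain $[x',\infty)^B$. Being increasing, it then contains $[x,\infty)^B$ and misses $[0,x']^B$.

If $\kappa=\infty$, then $U_j\ge Z_n\to\infty$ in probability. If $\kappa=-\infty$, then for each $L$ we have $U_j\le W_j(-L)+\Delta_n$ with probability tending to one. Since $W_j(-L)\Rightarrow M(-L,E)$, which tends to zero as $L\to\infty$, we get $U_j\to0$ in probability. The coordinates of $\bM$ under $\kappa_n$ have the same limits. Thus $\PP(\bU_n\in\cR_n)$ and $\beta(\kappa_n;\cR_n)$ both tend to one in the first case, and both tend to zero in the second.

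\medskip\noindent\emph{Step III: $B_n\to\infty$.} Let $\rho_n(z)=\PP(\bM\in\cR_n\mid Z=z)$. By Lemma~\ref{lem:conc} and \eqref{eq:beta},
\[
\rho_n(z)\to\I(z>c)\quad(z\ne c),\qquad\beta(\kappa_n;\cR_n)=\Phi(\kappa_n-c)+o(1).
\]
By \eqref{eq:H}, also $\PP(Z_n>c)=\Phi(\kappa_n-c)+o(1)$. Fix $\epsilon\in(0,c/2)$.

Take $\eta$ from Lemma~\ref{lem:sandwich}(a) with $z=c-2\epsilon$ and $z_+=c-\epsilon$. Condition on data with $2\Delta_n\le\eta$ and $Z_n\le c-2\epsilon$. The $U_j$ are then independent, and $U_j\le W_j(c-2\epsilon)+\eta$. So each $U_j$ is stochastically smaller than $M(c-\epsilon,E)$. Since $\cR_n$ is increasing, the conditional rejection probability is at most $\rho_n(c-\epsilon)$, whatever the value of $B_n$. This bound tends to zero. Letting $\epsilon\to0$ and using \eqref{eq:H}, we obtain
\begin{equation}\label{eq:up}
\PP(\bU_n\in\cR_n,\ Z_n\le c)\to0 .
\end{equation}

Next suppose that \eqref{eq:growth} holds. Take $\eta$ from Lemma~\ref{lem:sandwich}(b) with $z=c+2\epsilon$ and $z_-=c+\epsilon$, and put $x_n=c+\epsilon+\sqrt{\log B_n}$. With probability tending to one, $2\Delta_n\le\eta$ and $x_n^3\sum_id_i^4\le\eta$. Condition on such data with $Z_n\ge c+2\epsilon$. Then $U_j\ge W_j(c+2\epsilon)$, which is stochastically larger than $\min\{M(c+\epsilon,E),x_n\}$. The conditional rejection probability is therefore at least
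\[
\rho_n(c+\epsilon)-B_n\bar F_{c+\epsilon}(x_n)\ge\rho_n(c+\epsilon)-1/B_n\to1 .
\]
Letting $\epsilon\to0$ gives
\begin{equation}\label{eq:down}
\PP(\bU_n\notin\cR_n,\ Z_n>c)\to0 .
\end{equation}
For Algorithm~\ref{alg}, \eqref{eq:down} holds without \eqref{eq:growth}. Indeed, its threshold $x$ exceeds $c$, because $\tau<x$ in \eqref{eq:tauk}. Since $\tau\to c$ and $E_{(B)}\to0$ in probability, we have $x\to c$. Finally, $\min_jU_j\ge Z_n$ by Lemma~\ref{lem:lindley}.

Step II and \eqref{eq:up} prove (i), as $\beta(\cdot;\cR)$ is nondecreasing. Together with \eqref{eq:down}, they prove (iii), the formula in (ii), and the stated limits for $\kappa_n\to0$ and $\kappa_n\to\infty$. Conversely, suppose that $\kappa_n\le L$ along a subsequence, with $L>0$. The Neyman--Pearson lemma in model \eqref{eq:model} gives $\beta(\kappa_n;\cR_n)\le\beta(L;\cR_n)\le\Phi(L-c)+o(1)$ there, so the power does not tend to one. \qed

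\subsection{Proof of Theorem \ref{thm:rates}}
\noindent\emph{Step I: the loss as a variance.} Put $\Lambda=\phi(c-\kappa)/\phi(c)$ and
\[
\ell(t)=\int_c^t\{\phi(z-\kappa)-\Lambda\phi(z)\}\,dz=\Lambda\int_c^t\phi(z)\{e^{\kappa(z-c)}-1\}\,dz .
\]
This function and all its derivatives are bounded. It satisfies $\ell(c)=\ell'(c)=0$ and $\ell''(c)=\kappa\phi(c-\kappa)$. For a calibrated rule, \eqref{eq:beta} gives $\cL_\kappa(\cR)=\E\ell(\tau)$.

Suppose that random variables $f$ satisfy $\|f-\E f\|_4^2=O(\nu)$ and $\E\Phi(-f)=\alpha+O(\nu)$, where $\nu\to0$. Expanding $\Phi$ around $-\E f$ shows that $\E f=c+O(\nu)$. Expanding $\ell$ around $c$ then gives
\begin{equation}\label{eq:exp}
\E\ell(f)=\tfrac12\kappa\phi(c-\kappa)\Var(f)+O(\nu^{3/2}).
\end{equation}
By Lemma~\ref{lem:conc}, this applies to any sequence of calibrated rules with $f=\max(\tau,c/2)$ and $\nu=1/\log B$. The same lemma gives $\E\ell(\tau)=\E\ell(f)+O(\nu^2)$. Hence
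\begin{equation}\label{eq:worst}
\limsup_{B\to\infty}\,(\log B)\sup_{\cR\ \mathrm{calibrated}}\cL_\kappa(\cR)\le\pi^2\kappa\phi(c-\kappa)/24 .
\end{equation}

\medskip\noindent\emph{Step II: order statistic rules.} Let $k=k_B$ be arbitrary, and let $x>c$ be the threshold of $\cR_{k,B}$. Put $H=\sum_{i=k}^Bi^{-1}$. By \eqref{eq:tauk} and (F4),
\[
x=M(\E\tau,H),\qquad\nu:=\Var(\tau)=\frac1{4x^2}\sum_{i=k}^B\frac1{i^2},\qquad\E(\tau-\E\tau)^4\le9\nu^2 .
\]
Thus $\tau-\E\tau$ is bounded in $L^4$. Since $\tau\to c$ in probability, it follows that $\E\tau\to c$ and $\nu\to0$. By \eqref{eq:exp} with $f=\tau$,
\[
\cL_\kappa(\cR_{k,B})\sim\frac{\kappa\phi(c-\kappa)}{2(c+\sqrt{c^2+2H})^2}\sum_{i=k}^B\frac1{i^2}.
\]
The choice $k=\lceil\gamma B\rceil$ proves (iii). The choice $k=1$, with \eqref{eq:worst}, proves (ii). The choice $k=B$ gives the limit for $\cR_{B,B}$ in (i).

\medskip\noindent\emph{Step III: the lower bound.} Let $\beta(0;\chi)\le\alpha$ and $\rho(z)=\E\{\chi(\bM)\mid Z=z\}$. The size constraint gives
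\begin{equation}\label{eq:NP}
\cL_\kappa(\chi)\ge\int\{\I(z>c)-\rho(z)\}\,\ell'(z)\,dz ,
\end{equation}
and the integrand is nonnegative. Given $Z=z>0$, the coordinates $M_j$ of $\bM$ are independent with density $2(2u-z)e^{-2u(u-z)}\I(u>z)$. Hence $\rho(z)=0$ implies $\rho(z')=0$ for all $z'>z$. The integrand cannot vanish almost everywhere, and so $\cL_\kappa(\chi)>0$.

Fix $L>0$ and restrict \eqref{eq:NP} to $z=c+t/B$ with $|t|\le L$. Uniformly in $\chi$,
\begin{equation}\label{eq:local}
B^2\cL_\kappa(\chi)\ge\kappa\phi(c-\kappa)\int_{-L}^Lt\,\{\I(t>0)-\rho(c+t/B)\}\,dt-o(1).
\end{equation}
Let $z_0=c-L/B$ and $V=B(\min_jM_j-c)$. Write $\E_0$ for expectation given $Z=z_0$. The likelihood ratio of $z=c+t/B$ with respect to $z_0$ is
\[
\Gamma_t=\I(V>t)\prod_{j=1}^B\Big(1-\frac{z-z_0}{2M_j-z_0}\Big)e^{2(z-z_0)M_j}.
\]
Under $z_0$, the variable $2M_j-z_0$ has density $r\phi(r)/\phi(z_0)$ on $(z_0,\infty)$. Since $\int_{z_0}^\infty(r^2-1)\phi(r)\,dr=z_0\phi(z_0)$, the variable $2M_j-1/(2M_j-z_0)$ has mean $2z_0$. Its variance is bounded. The logarithm of the product is therefore
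\[
\frac{t+L}B\sum_j\Big(2M_j-\frac1{2M_j-z_0}\Big)+O(1/B)=2c(t+L)+o_p(1).
\]
Put $\Gamma_t^*=e^{2c(t+L)}\I(V>t)$. This variable is bounded, and $\Gamma_t-\Gamma_t^*=o_p(1)$. Moreover, $\E_0\Gamma_t=1$ and $\E_0\Gamma_t^*=e^{2(c-z)(t+L)}\to1$. Hence
\[
\E_0|\Gamma_t-\Gamma_t^*|=2\E_0(\Gamma_t^*-\Gamma_t)^++\E_0(\Gamma_t-\Gamma_t^*)\to0 .
\]
By dominated convergence in $t$, uniformly in $\chi$,
\[
\int_{-L}^Lt\,\rho(c+t/B)\,dt=e^{2cL}\,\E_0\Big\{\chi(\bM)\int_{-L}^{\min(V,L)}te^{2ct}\,dt\Big\}+o(1).
\]
The function $v\mapsto\int_{-L}^vte^{2ct}dt$ changes sign once on $(-L,L]$, from negative to positive, at a point $v_L\in(0,L)$. Direct integration shows that $v_L\to1/(2c)$ as $L\to\infty$. The last expectation is largest for $\chi=\I(V>v_L)$. For this test, $\rho(c+t/B)\to e^{-2c(v_L-t)^+}$. Thus \eqref{eq:local} gives
\[
\liminf_{B\to\infty}B^2\inf_\chi\cL_\kappa(\chi)\ge\kappa\phi(c-\kappa)\int_{-L}^Lt\,\{\I(t>0)-e^{-2c(v_L-t)^+}\}\,dt .
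\]
As $L\to\infty$, the exponential tends to $\PP(\vartheta<t)$, where $\vartheta=(1-E)/(2c)$. By Fatou's lemma, the lower limit of the integral is at least
\[
\int t\,\{\I(t>0)-\PP(\vartheta<t)\}\,dt=\tfrac12\E\vartheta^2=\frac1{8c^2}.
\]
This completes the proof of (i). \qed

\subsection{Proof of Theorem \ref{thm:old}}
Both tests are rules. By \eqref{eq:fixedB}, which places no condition on the size, their rejection probabilities converge to $\beta(0;\cR)$ for each fixed $B$.

\medskip\noindent\emph{Step I: the quantile rule.} This is the rule $\{u_{(k)}>x_\gamma\}$ with $k=\lceil\gamma B\rceil$. By (F4), $E_{(k)}\to\log(1/\gamma)$ in probability. The limit follows from \eqref{eq:beta} and \eqref{eq:tauk}. By (F5), $\Phi(-x+t)\le\Phi(-x)e^{th(x)}<\Phi(-x)e^{2xt}$ for $x>1$ and $t>0$. The limit is therefore less than $(\alpha\gamma/2)/\gamma=\alpha/2$.

\medskip\noindent\emph{Step II: reduction for the Cauchy rule.} For $z>0$, put
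\[
q=\Phi(-z),\qquad p=2\Phi\{-M(z,E)\}\le2q,\qquad g(z)=\E\cot(\pi p).
\]
Integrating by parts against $\bar F_z$ gives
\begin{align}
q\,\E(1/p)&=\frac{1+\mathcal J}2,\qquad\mathcal J=\int_0^\infty\frac{h(z+t)^2}{h(z)}\,e^{-zt-3t^2/2}\,dt<\infty,\label{eq:J}\\
\E p&=2q-2\phi(z)\int_0^\infty e^{-3zt-5t^2/2}\,dt\le2q-2\phi(z)\int_0^\infty e^{-3zt-9t^2/2}\,dt=\frac{4q}3 .\label{eq:Ep}
\end{align}
Hence $g$ is finite. It is continuous by dominated convergence, since $\cot(\pi p)$ is monotone in $z$.

It suffices to prove that $g(c)>\cot(\pi\alpha)$. For then $g(z')>\cot(\pi\alpha)$ at some $z'\in(0,c)$. The law of large numbers gives $\PP(\tau\le z')\to1$, and so $\liminf_B\beta(0;\cR)\ge\Phi(-z')>\alpha$.

From now on let $z=c$, so that $q=\alpha\le0.05$ and $z^2\ge2.7$. The expansion $1/s-\pi\cot(\pi s)=\sum_{k\ge1}2s/(k^2-s^2)$ shows that
\[
\frac{\pi^2s}3\le\frac1s-\pi\cot(\pi s)\le\frac{\pi^2s}{3\cdot0.99}\qquad(0<s\le0.1).
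\]
With \eqref{eq:J} and \eqref{eq:Ep}, this yields
\begin{equation}\label{eq:gap}
\pi q\{g(z)-\cot(\pi q)\}\ge\frac{\mathcal J-1}2-\frac{\pi^2}3\Big(\frac4{2.97}-1\Big)q^2\ge\frac{\mathcal J-1}2-1.15\,q^2 .
\end{equation}

\medskip\noindent\emph{Step III: a lower bound for $\mathcal J$.} For $\theta>0$, let
\[
I_k^\theta=\int_0^\infty t^ke^{-zt-\theta t^2/2}\,dt,\qquad r_k^\theta=I_k^\theta/I_{k-1}^\theta .
\]
Integration by parts gives $zI_0^\theta+\theta I_1^\theta=1$ and $r_k^\theta(z+\theta r_{k+1}^\theta)=k$. By the Cauchy--Schwarz inequality, $r_k^\theta$ increases in $k$. Hence $r_k^\theta/k=1/(z+\theta r_{k+1}^\theta)$ decreases in $k$, and therefore
\begin{equation}\label{eq:quad}
zr_k^\theta+\theta\,\frac{k+1}k\,(r_k^\theta)^2\ge k .
\end{equation}
Also, $r_k^\theta$ decreases in $z$, because its derivative is $r_k^\theta(r_k^\theta-r_{k+1}^\theta)$.

Write $u_k=r_k^1$, $r_k=r_k^3$, $I_k=I_k^3$, and $h=h(z)=z+u_1$. We have $2u_1\ge u_2$. By scaling, $r_2(z)=u_2(z/\sqrt3)/\sqrt3\ge u_2(z)/\sqrt3$. Since $h'=hu_1$, convexity gives $h(z+t)\ge h\cdot(1+u_1t)$. Using $1=zI_0+3I_1$, $I_0=zI_1+3I_2$ and $zu_1=1-u_1u_2$, we find
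\begin{align*}
\mathcal J-1&\ge h\,(I_0+2u_1I_1+u_1^2I_2)-1=I_1u_1\{2u_1-3u_2+(3+hu_1)r_2\}\\
&\ge I_1u_1u_2\Big(\frac{3+hu_1}{\sqrt3}-2\Big).
\end{align*}
Since $z^2\ge2.7$, \eqref{eq:quad} implies $zu_1\ge2/3$, $zu_2\ge1.2$ and $zr_1\ge0.48$. It follows that
\[
z^2I_1=\frac{zr_1}{1+3zr_1/z^2}\ge0.31,\qquad hu_1=zu_1+u_1^2\ge\frac{1+zu_1}2\ge\frac56 ,
\]
where the second chain uses \eqref{eq:quad} again. Therefore
\[
\mathcal J-1\ge0.31\cdot0.8\cdot0.21\,z^{-4}>0.05\,z^{-4}.
\]
The function $z^4\Phi(-z)^2$ decreases for $z^2\ge2$, because $h(z)>z$. Hence $z^4q^2\le z_{0.95}^4\cdot0.05^2<0.0184$. The right-hand side of \eqref{eq:gap} is thus at least $(0.025-0.0212)z^{-4}>0$. \qed

\subsection{Proof of Theorem \ref{thm:dyn}}
The score $\psi$ is bounded. It suffices to verify $\E\psi=\mu$ and \eqref{eq:score}, because the preceding proofs then apply without change.

Fix $a$ and omit it from $V_t^a$ and $\omega_t^a$. Put
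\[
\delta_t=Y_t+V_{t+1}(X_{t+1})-V_t(X_t),\qquad e_t=(\widehat V_t-V_t)(X_t),\qquad e_{T+1}=0 .
\]
By Assumption~\ref{as:markov}, $\E(\delta_t\mid X_t,A_t=a)=0$. This gives $\E\psi=\mu$. Moreover,
\[
\widehat\psi^a-\psi^a=\Big\{e_1+\sum_t\omega_t(e_{t+1}-e_t)\Big\}+\sum_t(\widehat\omega_t-\omega_t)\delta_t+\sum_t(\widehat\omega_t-\omega_t)(e_{t+1}-e_t).
\]
Each of the three terms has norm $o_p(1)$ by Assumption~\ref{as:drl}. Given the training data, the first term has mean $\E^a\{e_1+\sum_t(e_{t+1}-e_t)\}=0$, by a change of measure. The second has mean zero, since both weights vanish when $A_t\ne a$. The third has mean $o_p(n^{-1/2})$, by the Cauchy--Schwarz inequality. \qed

\subsection{Proof of Remark \ref{rem:sharp}}\label{sec:sharp}
The first claim follows from $\sum_id_i^4\le4\Delta_n^2$. The second holds because the moment condition gives $\sum_id_i^4=O_p(1/n)$.

For sharpness, let $A$ be a fair coin and let $Y$ be an independent random sign. Take $\widehat m=m=0$ and $\widehat b=b=1/2$. Then $\mu=0$, and the $\widehat\mu_i/2$ are independent random signs. Write their sum as $\sqrt n\zeta$.

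Let $x$ be the threshold of $\cR_{1,B_n}$. Step II of the proof of Theorem~\ref{thm:rates} gives $\log B_n=2x(x-c)+o(x)$. If $\liminf_nn^{-2/3}\log B_n>0$, there is $\eta>0$ such that $x^3/n\ge4\eta$ for all large $n$.

Fix $L>0$ and condition on data with $-L\le\zeta\le c+\eta$. Then $\widehat\sigma=2+O(1/n)$. Let $k_0$ be the least integer exceeding $x\sqrt n\widehat\sigma/2-1$. By Lemma~\ref{lem:lindley}, $U_j>x$ requires a partial sum of the reversed permuted signs to reach $k_0$. For large $n$ this is impossible unless $x\le2\sqrt n$. In that case
\[
w:=2k_0/\sqrt n-\zeta=2x-\zeta+O(n^{-1/2}).
\]
Let $S_n$ be a sum of $n$ fresh random signs. The reflection principle, Stirling's formula and Chernoff's bound give
\[
\PP(U_j>x\mid\text{data})\le\frac{\PP(S_n=\sqrt nw)}{\PP(S_n=\sqrt n\zeta)}\le C\sqrt n\exp\Big(-\frac{w^2}2-\frac{w^4}{12n}\Big).
\]
Here $w^2/2=2x(x-\zeta)+O(1)$, $\log n=o(x)$, and $w^4/12\ge x^4$ for large $n$. By the union bound, the conditional rejection probability is at most
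\[
\exp\{2x(\zeta-c)-x^4/n+o(x)\}\le\exp\{-2\eta x+o(x)\}\to0 .
\]
Since $\zeta\Rightarrow N(0,1)$ and $L$ is arbitrary,
\[
\limsup_n\PP(\bU_n\in\cR_{1,B_n})\le\Phi(-c-\eta)<\alpha=\beta(0;\cR_{1,B_n}).
\]
The conclusions of Theorem~\ref{thm:main}(ii) and (iii) therefore fail. \qed

\end{document}
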